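\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\mtcs}{\mathcal{S}}
\newcommand{\mtcv}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ee}{\mathbb{E}_{\mathrm{e}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Transient Concentration in\\ Gossip Opinion Dynamics with Two Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gossip opinion dynamics with stubborn agents and bounded deterministic initial opinions. The regular agents form two communities of equal size, the weights between them depend only on community labels, and each has the same total weight to stubborn agents. Xing and Johansson proved that, at each time in an explicit interval, most opinions are likely to be near their community average if stubborn and inter-community influences are weak, and near the overall average if stubborn influence is weak compared with inter-community influence. We give a short, self-contained proof of their theorems, for both expected and initial averages, with the same constants and intervals. Their assumption on the total weight of a single stubborn agent is not needed. The proof follows the squared distance from the initial averages across one interaction and solves one scalar recursion.
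\end{abstract}

\section{Introduction}

In a network with communities, opinions can agree inside each community long before the network as a whole reaches steady state. Xing and Johansson~\cite{xing2022transient} made this precise for the gossip model with stubborn agents on a weighted graph with two equal communities. Their main result gives time intervals on which most opinions concentrate around expected averages \cite[Theorem~1]{xing2022transient}, and a companion result does the same for initial averages \cite[Theorem~2]{xing2022transient}. Both rest on a long computation of second moments. The mechanism is simple, however: averaging contracts the opinions within a group, and only interactions with outsiders move the group's average. This paper turns these two observations into a proof without losing any constant.

\subsection{Related Work}

Without stubborn agents, the mean-square distance from consensus decreases at each step by a Dirichlet form, which is bounded below through the spectral gap~\cite{boyd2006,aldous2012}. With stubborn agents, opinions on a connected graph converge in distribution but may fluctuate forever~\cite{acemoglu2013}. Frasca and Hendrickx~\cite{frasca2011} bound the mean-square drift of the average for algorithms that preserve it only in expectation.

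Becchetti et al.~\cite{becchetti2017} give a transient second-moment analysis on regular graphs with two communities, with random initial signs and no stubborn agents. Both that paper and~\cite{xing2022transient} separate the community averages from the rest of the state, and we do the same. The paper~\cite{xing2023expected} treats first moments of the present model. The paper~\cite{xing2023recovery} invokes \cite[Theorem~1]{xing2022transient} for community detection. We know of no earlier proof of that theorem other than the original one.

Pairwise gossip is an instance of the randomized Kaczmarz method~\cite{gower2015,loizou2016}. For an edge between regular agents, our inequality~\eqref{eq_edge} is the orthogonal decomposition of a step used for noisy linear systems by Needell~\cite{needell2009} and by Zouzias and Freris~\cite{zouzias2012}. Here the differences of the reference vector across edges play the role of noise. The final passage from a mean-square bound to a probability bound is taken from~\cite{xing2022transient}.

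\subsection{Contribution}

Under the network and initial conditions of~\cite{xing2022transient} (Assumptions~\ref{asmp_1} and~\ref{asmp_2} below), we derive both parts of \cite[Theorem~1]{xing2022transient} and both parts of \cite[Theorem~2]{xing2022transient} from a single estimate, Lemma~\ref{lem_main}. The four statements are collected in Theorem~\ref{thm_main}.

The original proof bounds the uncentered second moment of the state and then subtracts terms obtained from a closed formula for the mean. It evaluates nine expectations of matrix products, bounds four spectral components from above and two from below, and estimates the cross terms with the stubborn states in a further lemma. We center at the initial averages from the start. Then only upper bounds are needed, and each comes from a scalar calculation on the selected edge. The mean of the process is never computed, because the expected average is the best deterministic reference in mean square. Assumption~3 of~\cite{xing2022transient}, which limits the total weight of each stubborn agent, plays no role.

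\subsection{Outline}

Section~\ref{sec_problem} recalls the model. Section~\ref{sec_main} contains the whole proof, and Section~\ref{sec_dis} extends the estimate to other graphs. Section~\ref{sec_conclusion} concludes.

\medskip
\noindent\textbf{Notation.} We write $\NN=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, and $a\wedge b=\min\{a,b\}$. The average and the variance of a vector on a set of agents refer to the uniform distribution on that set.

\section{Problem Formulation}\label{sec_problem}

There are $n$ agents, divided into a set $\mtcv_r$ of $N$ regular agents and a set $\mtcv_s$ of stubborn agents. They are joined by undirected edges with weights $a_{ij}\ge0$ of total $\alpha>0$. There are no loops and no edges between stubborn agents. The regular agents have the state vector $X(t)\in\RR^N$, $t\in\NN$, and a stubborn agent $j$ has the fixed state $z_j$. At each step an edge $\{i,j\}$ is drawn with probability $a_{ij}/\alpha$, independently of the past, and each regular endpoint moves to the midpoint of the two endpoint states. We write $\Ee$ for expectation over one such edge.

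The set $\mtcv_r$ is the disjoint union of two communities $\mtcv_{r1}$ and $\mtcv_{r2}$. Let $P_1$ replace each entry of a vector in $\RR^N$ by the average over its community, and let $P_2$ replace it by the average over $\mtcv_r$. Both are orthogonal projections. In the notation of~\cite{xing2022transient}, $N=r_0n$, $P_1X=X^\eta+X^\xi$, and $P_2X=X^\eta$. With $c_x$ a bound on the states, set
\[
\mtcs(X,Y,\eps)=\{i\in\mtcv_r:|X_i-Y_i|>\eps c_x\}.
\]

\noindent\textbf{Problem.} For $k=1,2$ and for the references $Y=\EE\{P_kX(t)\}$ and $Y=P_kX(0)$, find times $t$ at which
\begin{equation}\label{eq_goal}
\PP\{|\mtcs(X(t),Y,\eps)|\ge\delta N\}\le\gamma .
\end{equation}

\section{Theoretical Analysis}

\subsection{Main Results}\label{sec_main}

\begin{asmp}[Network topology]\label{asmp_1}
Each community has $N/2\ge2$ agents. Two distinct regular agents are joined with weight $l_s^{(r)}>0$ if they share a community, and with weight $l_d^{(r)}>0$ otherwise. The sum $\sum_{j\in\mtcv_s}a_{ij}$ has the same value $l^{(s)}\ge0$ for every $i\in\mtcv_r$.
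\end{asmp}

\begin{asmp}[Initial condition]\label{asmp_2}
All $X_i(0)$ and $z_j$ are deterministic and lie in $[-c_x,c_x]$, where $c_x>0$.
\end{asmp}

The states then remain in $[-c_x,c_x]$. For $f\in\RR^N$, let $d(f)$ be its average on $\mtcv_{r1}$ minus its average on $\mtcv_{r2}$, and let $s(f)$ be the sum of its variances on the two communities. As in~\cite{xing2022transient}, put
\[
\lambda_1=\frac{l^{(s)}}{2\alpha},\quad
\lambda_2=\lambda_1+\frac{l_d^{(r)}N}{2\alpha},\quad
\lambda_3=\lambda_1+\frac{(l_s^{(r)}+l_d^{(r)})N}{4\alpha},\quad
C_{12}=\frac{d(X(0))^2}{4c_x^2}+\frac1N .
\]
The first term of $C_{12}$ is written there as $\|X^\xi(0)\|^2/(c_x^2N)$. We treat two cases together, and call the sets over which $P$ averages \emph{blocks}:
\[
\begin{array}{c|cccc}
\text{case}&\text{blocks}&P&\lambda&\kappa\\\hline
\text{(i)}&\mtcv_{r1},\ \mtcv_{r2}&P_1&\lambda_3&3\lambda_1+C_{12}\lambda_2\\
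\text{(ii)}&\mtcv_r&P_2&\lambda_2\wedge\lambda_3&3\lambda_1
\end{array}
\]
The first lemma is the usual spectral gap inequality for this graph.

\begin{lemm}\label{lem_gap}
Under Assumption~\ref{asmp_1}, $0<\lambda\le1$, and every $f\in\RR^N$, extended by zero to $\mtcv_s$, satisfies
\begin{equation}\label{eq_gap}
\tfrac12\Ee\{(f_i-f_j)^2\}\ge\lambda\|f-Pf\|^2 .
\end{equation}
\end{lemm}

\begin{proof}
Write $s=s(f)$ and $d=d(f)$, so that $\|f-P_1f\|^2=Ns/2$ and $\|f-P_2f\|^2=Ns/2+Nd^2/4\le\|f\|^2$. The terms $(f_i-f_j)^2$ sum to $N^2s/4$ over the edges within communities, and to $N^2(s+d^2)/4$ over the edges between them. Hence
\[
\tfrac12\Ee\{(f_i-f_j)^2\}
=\frac{1}{2\alpha}\Big[l_s^{(r)}\frac{N^2s}{4}+l_d^{(r)}\frac{N^2(s+d^2)}{4}+l^{(s)}\|f\|^2\Big]
\ge\lambda_3\frac{Ns}{2}+\lambda_2\frac{Nd^2}{4},
\]
which gives~\eqref{eq_gap} in both cases. The left side is at most $\|f\|^2$, so taking $f\ne0$ with $Pf=0$ shows $\lambda\le1$. Positivity of $\lambda$ is clear from its definition.
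\end{proof}

The next lemma is the main estimate.

\begin{lemm}\label{lem_main}
Under Assumptions~\ref{asmp_1} and~\ref{asmp_2}, in both cases and for all $t\in\NN$,
\begin{equation}\label{eq_main}
\EE\{\|X(t)-PX(0)\|^2\}\le c_x^2N\Big[(1-\lambda)^t+\kappa t+\frac{\lambda_1}{\lambda}\Big].
\end{equation}
\end{lemm}

\begin{proof}
Rescale so that $c_x=1$. Let $y=PX(0)$ and
\[
V(t)=\EE\{\|X(t)-y\|^2\},\qquad H(t)=\EE\{\|PX(t)-y\|^2\}.
\]
Condition on $X(t)=x$, and let $x^+$ be the state after the edge $\{i,j\}$ is drawn, with $i$ regular. Put $x_k=y_k=z_k$ for stubborn $k$, so that $f=x-y$ vanishes on $\mtcv_s$.

\smallskip
\noindent\textbf{Step 1 (Contraction).} For every edge,
\begin{equation}\label{eq_edge}
\|x^+-y\|^2\le\|f\|^2-\tfrac12(f_i-f_j)^2+\tfrac12(y_i-y_j)^2 .
\end{equation}
Indeed, if $j$ is regular, the update preserves $f_i+f_j$ and turns $f_i-f_j$ into $y_j-y_i$. Equality then holds, because $f_i^2+f_j^2=\frac12(f_i+f_j)^2+\frac12(f_i-f_j)^2$. If $j$ is stubborn, then $f_j=0$ and $f_i$ becomes the midpoint of $f_i$ and $y_j-y_i$, so~\eqref{eq_edge} is convexity of the square. Taking expectations and using~\eqref{eq_gap} with $\|f-Pf\|^2=\|f\|^2-\|Px-y\|^2$, we get
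\begin{equation}\label{eq_rec}
V(t+1)\le(1-\lambda)V(t)+\lambda H(t)+\tfrac12\Ee\{(y_i-y_j)^2\}.
\end{equation}

\noindent\textbf{Step 2 (Motion of the averages).} Let $m_B$ and $y_B$ be the averages of $x$ and $y$ on a block $B$. Let $\Delta$ be the change in $\|Px-y\|^2=\sum_B|B|(m_B-y_B)^2$ caused by the update. An edge inside a block has $\Delta=0$ and $y_i=y_j$. Two kinds of edges remain.

\emph{An edge to a stubborn agent} is drawn with probability $2\lambda_1N$, and it has $\frac12(y_i-y_j)^2\le2$. If $i\in B$, then $m_B$ changes by $(z_j-x_i)/(2|B|)$, so
\[
\Delta=(m_B-y_B)(z_j-x_i)+\frac{(z_j-x_i)^2}{4|B|}.
\]
The last term is at most $1/2$. Given that the edge joins $B$ to $\mtcv_s$, the agent $i$ is uniform on $B$, so replacing $x_i$ by $m_B$ does not change the mean of the first term. Since $(m_B-y_B)(z_j-m_B)\le(z_j-y_B)^2/4\le1$, the conditional mean of $\Delta$ is at most $3/2$.

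\emph{An edge between two blocks} exists only in case~(i), where it is drawn with probability $(\lambda_2-\lambda_1)N/2\le\lambda_2N/2$. Write $d=d(x)$ and $d_0=d(y)=d(X(0))$, and take $i\in\mtcv_{r1}$. The edge has $\frac12(y_i-y_j)^2=d_0^2/2\le2C_{12}$. The two block averages change by $\mp(x_i-x_j)/N$, so
\[
\Delta=(d_0-d)(x_i-x_j)+\frac{(x_i-x_j)^2}{N}.
\]
Given this kind of edge, $i$ and $j$ are independent and uniform on their communities. Thus $x_i-x_j$ has mean $d$ and variance $s(x)\le2$, and the conditional mean of $\Delta$ is at most
\[
(d_0-d)d+\frac{d^2+2}{N}\le d_0d-\frac{d^2}{2}+\frac2N\le\frac{d_0^2}{2}+\frac2N=2C_{12}.
\]

Weighting these bounds by the probabilities of the two kinds of edges gives
\[
H(t+1)\le H(t)+\kappa N,\qquad \tfrac12\Ee\{(y_i-y_j)^2\}\le(\kappa+\lambda_1)N .
\]

\noindent\textbf{Step 3 (Induction).} As $H(0)=0$, we have $H(t)\le\kappa Nt$, and~\eqref{eq_rec} becomes
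\[
V(t+1)\le(1-\lambda)V(t)+(\lambda\kappa t+\kappa+\lambda_1)N .
\]
The right side of~\eqref{eq_main} satisfies this recursion with equality, and at $t=0$ it is at least $N\ge\|X(0)\|^2\ge V(0)$. Since $1-\lambda\ge0$, the lemma follows by induction.
\end{proof}

To state the theorem with its original constants, let $c_s=\sqrt{(n-N)/N}$, fix any $c_l\ge0$, and put
\[
C_{11}=3+\frac{c_l}{2}+16c_sc_l+\frac{3c_l+23}{2N},\quad
C_{21}=4c_sc_l+\frac{5+c_l}{2N},\quad
C_{22}=3+\frac{c_l}{2}+4c_sc_l+\frac2N .
\]

\begin{thm}[{\cite[Theorems~1 and~2]{xing2022transient}}]\label{thm_main}
Let Assumptions~\ref{asmp_1} and~\ref{asmp_2} hold. Let $\eps,\delta,\gamma\in(0,1)$ satisfy $\theta:=\eps^2\delta\gamma\le2/e$, and write $\ell=\log(2/\theta)$.

\smallskip
\noindent\textup{(i)} If $\lambda_2\ell<\lambda_3$ and $2[(4+C_{11})\lambda_1\ell+C_{12}(1+\ell)\lambda_2]<\theta\lambda_3$, then
\[
\underline t_1:=\frac{\ell}{\lambda_3}\;<\;
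\overline t_1:=\frac{\theta/2-C_{12}\lambda_2/\lambda_3}{(4+C_{11})\lambda_1+C_{12}\lambda_2}\wedge\frac1{\lambda_2},
\]
and~\eqref{eq_goal} holds at every integer $t\in(\underline t_1,\overline t_1)$, both for $Y=\EE\{P_1X(t)\}$ and for $Y=P_1X(0)$.

\smallskip
\noindent\textup{(ii)} If $2[(3+C_{21})\ell+C_{22}]\lambda_1<\theta(\lambda_2\wedge\lambda_3)$, then
\[
\underline t_2:=\frac{\ell}{\lambda_2\wedge\lambda_3}\;<\;
\overline t_2:=\frac{\theta/2-C_{22}\lambda_1/(\lambda_2\wedge\lambda_3)}{(3+C_{21})\lambda_1},
\]
and~\eqref{eq_goal} holds at every integer $t\in(\underline t_2,\overline t_2)$, both for $Y=\EE\{P_2X(t)\}$ and for $Y=P_2X(0)$. Here $\overline t_2=\infty$ if $\lambda_1=0$.
\end{thm}

\begin{proof}
In each part the hypotheses are a rearrangement of $\underline t_k<\overline t_k$. Let $t\in(\underline t_k,\overline t_k)$. Then $\lambda t>\ell\ge1$, so $(1-\lambda)^t\le e^{-\ell}=\theta/2$. In case~(i), the bounds $1/\lambda<t<\overline t_1$ give
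\[
\kappa t+\lambda_1/\lambda\le(4\lambda_1+C_{12}\lambda_2)t\le\theta/2 .
\]
In case~(ii), the bound $t<\overline t_2$ gives
\[
\kappa t+\lambda_1/\lambda\le(3+C_{21})\lambda_1t+C_{22}\lambda_1/\lambda\le\theta/2 .
\]
By Lemma~\ref{lem_main}, $\EE\{\|X(t)-Y\|^2\}\le\theta c_x^2N$ for $Y=PX(0)$. For any deterministic $Y$ in the range of $P$,
\[
\EE\{\|X(t)-Y\|^2\}=\EE\{\|X(t)-PX(t)\|^2\}+\EE\{\|PX(t)-Y\|^2\}.
\]
This is smallest at $Y=\EE\{PX(t)\}$, so the same bound holds for that reference. Finally, the event in~\eqref{eq_goal} forces $\|X(t)-Y\|^2\ge\eps^2\delta c_x^2N$. By Markov's inequality its probability is at most $\theta/(\eps^2\delta)=\gamma$.
\end{proof}

\begin{rmk}
In~\cite{xing2022transient}, the number $c_l$ must satisfy $\sum_{i\in\mtcv_r}a_{ij}\le c_ll^{(s)}$ for every stubborn agent $j$. Here it is arbitrary, and it appears only to match the original statement. The proof gives~\eqref{eq_goal} for both references whenever $t\ge\ell/\lambda$ and $\kappa t+\lambda_1/\lambda\le\theta/2$. These conditions involve neither $c_l$ nor $c_s$.
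\end{rmk}

\subsection{Discussion and Extension}\label{sec_dis}

Several communities, unequal sizes, and unequal stubborn influence are suggested in~\cite{xing2022transient} as possible extensions. Step~1 uses the graph only through~\eqref{eq_gap}, and the calculation in Step~2 serves to reach the original constants. With cruder constants, Assumption~\ref{asmp_1} can be dropped.

\begin{prop}\label{prop_general}
Let Assumption~\ref{asmp_2} hold and let the weights be arbitrary. Let $P$ average over the blocks of any partition of $\mtcv_r$, and let $p$ be the probability that the drawn edge does not lie inside a block. If~\eqref{eq_gap} holds for all $f$ with some $\lambda\in(0,1]$, then for all $t\in\NN$,
\[
\EE\{\|X(t)-PX(0)\|^2\}\le c_x^2\big[(1-\lambda)^tN+4pt\big].
\]
\end{prop}

\begin{proof}
Use the notation of the proof of Lemma~\ref{lem_main}, with $c_x=1$. The recursion~\eqref{eq_rec} still holds, and its last term is at most $2p$. The entries of $Px-y$ lie in $[-2,2]$, so $\|Px-y\|^2\le2\|Px-y\|_1$. An edge inside a block leaves $\|Px-y\|_1=\sum_B|\sum_{k\in B}f_k|$ unchanged. Any other edge raises it by at most $2$, since each endpoint moves by at most $1$. Hence $H(t)\le4pt$, and induction in~\eqref{eq_rec} gives the claim.
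\end{proof}

\begin{rmk}
The remaining theorem of Xing and Johansson \cite[Theorem~3]{xing2022transient} concerns the approach to steady state. It is proved by a separate coupling, which can also be shortened. Let Assumptions~\ref{asmp_1} and~\ref{asmp_2} hold with $l^{(s)}>0$. On a connected graph with a stubborn agent, $X(t)$ converges in law to a unique stationary distribution $\pi$ (see~\cite{acemoglu2013} and \cite[Proposition~2.3]{xing2023concentration}), so $\pi$ is supported on $[-c_x,c_x]^N$. Run a copy $X'$ from $\pi$ with the same edges, and let $D=X-X'$. Edges between regular agents do not increase $\|D\|_1$. Each regular agent $i$ meets a stubborn one with probability $2\lambda_1$, and this halves $D_i$. Therefore $\EE\{\|D(t)\|\}\le\EE\{\|D(t)\|_1\}\le2c_xN(1-\lambda_1)^t$, which bounds the Wasserstein distance between the law of $X(t)$ and $\pi$. This implies the cited theorem, in which $N^{5/2}[1+1/(2\lambda_1)]$ takes the place of $2N$.
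\end{rmk}

\section{Conclusion}\label{sec_conclusion}

For the two-community gossip model of Xing and Johansson, concentration around expected and initial averages follows, with the original constants, from one recursion for the distance to the initial averages. The recursion needs only a spectral gap inequality and a bound on how far one interaction moves the block averages. As in the original theorems, the probability bounds apply to each time in the interval separately. Bounds that hold at all of these times simultaneously are not addressed here.

\end{document}
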